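\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bC{\mathbf{C}} \def\bE{\mathbf{E}}
\def\bF{\mathbf{F}} \def\bG{\mathbf{G}} \def\bH{\mathbf{H}} \def\bI{\mathbf{I}}
\def\bL{\mathbf{L}} \def\bO{\mathbf{O}} \def\bP{\mathbf{P}} \def\bQ{\mathbf{Q}}
\def\bR{\mathbf{R}} \def\bS{\mathbf{S}} \def\bT{\mathbf{T}} \def\bU{\mathbf{U}}
\def\bW{\mathbf{W}} \def\bX{\mathbf{X}} \def\bZ{\mathbf{Z}}
\def\ba{\mathbf{a}} \def\bd{\mathbf{d}} \def\bu{\mathbf{u}} \def\bv{\mathbf{v}}
\def\bx{\mathbf{x}} \def\bz{\mathbf{z}}
\def\bSig{\boldsymbol{\Sigma}} \def\bPi{\boldsymbol{\Pi}} \def\bLam{\boldsymbol{\Lambda}}
\def\bDel{\boldsymbol{\Delta}} \def\bPsi{\boldsymbol{\Psi}} \def\bPhi{\boldsymbol{\Phi}}
\def\brho{\boldsymbol{\rho}} \def\bxi{\boldsymbol{\xi}}
\def\Ocal{\mathcal{O}} \def\Ncal{\mathcal{N}} \def\Ical{\mathcal{I}}
\def\Dbb{\mathbb{D}} \def\Ebb{\mathbb{E}} \def\Pbb{\mathbb{P}}
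\def\irm{\mathrm{i}} \def\erm{\mathrm{e}} \def\drm{\mathrm{d}}
\def\tod{\xrightarrow[N\to\infty]{\mathcal{D}}}
\def\toas{\xrightarrow[N\to\infty]{a.s.}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\begin{document}
\title{An elementary performance analysis of the MUSIC and G-MUSIC DoA estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vallet, Mestre and Loubaton compared the MUSIC and G-MUSIC direction of arrival (DoA) estimators when the number of sensors grows in proportion to the number $N$ of snapshots. For fixed DoA, both estimators are $N$-consistent and asymptotically Gaussian, with equal variances if the sources are uncorrelated. For two sources whose spacing is of the order of a beamwidth, G-MUSIC remains $N$-consistent and asymptotically Gaussian, whereas MUSIC is in general not $N$-consistent. The original argument imports outlier limits, a uniform convergence theorem and two central limit theorems from other papers. We give a short and complete proof of these DoA results, whose only input from random matrix theory is the limit of the norm of a Gaussian matrix. It rests on rotation invariance and on one perturbation identity for a block bidiagonal form of the data.
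\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ubspace} methods locate sources by comparing steering vectors with the dominant eigenvectors of a sample correlation matrix. The classical theory \cite{stoica} of the best known one, MUSIC \cite{schmidt}, needs many more snapshots $N$ than sensors $M$. When $M$ and $N$ are comparable, a fixed fraction of each dominant eigenvector leaks into the noise subspace. The G-MUSIC method \cite{mestre,vlm,spike} corrects for this loss by reweighting the eigenvectors.

The effect of this correction on the estimated directions of arrival (DoA) was determined by Vallet, Mestre and Loubaton \cite[Th.~5--8]{vml}. Call an estimator $N$-consistent if its error is $o(1/N)$ almost surely (a.s.). Their main result has two parts.
\begin{itemize}
\item For fixed DoA, MUSIC and G-MUSIC are $N$-consistent and have Gaussian errors of order $N^{-3/2}$. The variances are explicit, and they agree for uncorrelated sources.
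\item For two DoA at a distance of order $1/N$, G-MUSIC is still $N$-consistent with Gaussian errors of order $N^{-3/2}$. MUSIC is not $N$-consistent, except possibly at special spacings.
\end{itemize}
The purpose of this paper is to prove both parts, in full, by elementary means.

\subsection{Problem formulation and previous works}

A uniform linear array with steering vector $\ba(\theta)=M^{-1/2}[1,\erm^{\irm\theta},\ldots,\erm^{\irm(M-1)\theta}]^T$ receives $K$ sources. After division by $\sqrt N$, the $M\times N$ matrix of snapshots is
\[
\bSig=\bB+\bW,\qquad \bB=N^{-1/2}\bA\bS,\qquad \bA=[\ba(\theta_1),\ldots,\ba(\theta_K)].
\]
The $K\times N$ signal matrix $\bS$ is deterministic, and $\bW$ has independent centred circular Gaussian entries of variance $\sigma^2/N$. Throughout, $K$ is fixed and $c_N=M/N\to c\in(0,\infty)$.

Let $\bU=[\bu_1,\ldots,\bu_K]$ contain orthonormal eigenvectors of $\bB\bB^*$ for its nonzero eigenvalues $\lambda_{1,N}\geq\ldots\geq\lambda_{K,N}$. They span the signal subspace, and $\bPi=\bI-\bU\bU^*$ projects onto the noise subspace. The eigenvalues of $\bSig\bSig^*$ are $\hat\lambda_1\geq\ldots\geq\hat\lambda_M$, with orthonormal eigenvectors $\hat\bu_1,\ldots,\hat\bu_M$. Put $x^+=\sigma^2(1+\sqrt c)^2$ and
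\[
\phi(w)=\frac{(w+\sigma^2)(w+\sigma^2c)}{w},\qquad
g(w)=\frac{1-\sigma^4c/w^2}{1+\sigma^2c/w}.
\]
Both functions are strictly increasing on $(\sigma^2\sqrt c,\infty)$, which $\phi$ maps onto $(x^+,\infty)$. If $\hat\lambda_k>x^+$, let $\hat w_k$ be its preimage in that interval. The traditional MUSIC estimate $\hat\theta_k^{(t)}$ and the G-MUSIC estimate $\hat\theta_k$ minimize, respectively,
\[
\hat\eta^{(t)}(\theta)=1-\sum_{\ell=1}^K|\ba(\theta)^*\hat\bu_\ell|^2
\qquad\text{and}\qquad
\hat\eta(\theta)=1-\sum_{\ell=1}^K\frac{|\ba(\theta)^*\hat\bu_\ell|^2}{g(\hat w_\ell)}
\]
over an interval $\Ical_k$ around $\theta_k$, specified in Section~\ref{sec:consistency}. (The function $h$ of \cite{vml} is $g\circ\phi^{-1}$.)

The analysis in \cite{vml} has three external ingredients. The limits of the outlying eigenvalues and eigenvectors come from \cite{bgn}, and uniformity in $\theta$ from \cite{uniform}. Two central limit theorems (CLT) for bilinear forms come from the companion paper \cite{companion}, where they are obtained from a differential equation, with variances given by double contour integrals.

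The most direct earlier treatment that we know is that of Hachem et al.\ \cite{spike}. It uses the limiting noise spectrum, a Poincar\'e inequality on the unitary group and contour integration, and covers G-MUSIC for fixed DoA and uncorrelated sources. Later work includes a CLT for the two cost functions \cite{schenck}, and the fluctuations of singular vectors under non-Gaussian noise, obtained from Green function estimates \cite{bdw}.

We use none of these results, nor the Marchenko--Pastur law. We only need the classical fact that
\begin{equation}
\|\bW\|^2\toas x^+ \label{eq:norm}
\end{equation}
(see \cite{geman}, and \cite{ht} for complex Gaussian entries). Two observations do the rest.

First, the leakage into the noise subspace has a uniformly distributed direction, and its length is given by Pythagoras' theorem. Together with the limit of a $K\times K$ matrix, this yields uniformity in $\theta$ and both CLTs for fixed DoA. This use of rotation invariance is due to Paul \cite{paul}; Lebeau, Chatelain and Couillet \cite{lebeau} apply it to signal plus noise matrices.

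Second, in suitable bases the data matrix is block bidiagonal, with independent and nearly constant blocks. A geometric sequence solves the limiting recurrence. Inserting it in the true recurrence gives, in one formula, the limit of the $K\times K$ matrix and its fluctuations, and the variance is a geometric series. The reduction goes back to \cite{trotter,silverstein,de}, and a block version for spiked models is due to Bloemendal and Vir\'ag \cite{bv}. CLTs for scalar spectral measures were derived from such models in \cite{dn,trinh}, and the related Lanczos algorithm is used for spike detection in \cite{adt}.

We keep from \cite{mestre,vlm,spike} the idea of writing the estimator as a contour integral. The passage from cost functions to DoA is a shortened form of the one in \cite{vml}, which builds on \cite{hannan}.

\subsection{Organization and notations}

\textit{Organization of the paper:} Section~\ref{sec:projectors} states what we need about the sample eigenvectors. Section~\ref{sec:consistency} treats consistency and Section~\ref{sec:clt} the limit laws. The theorems are proved in the appendices, in the order in which they appear.

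\textit{Notations:} The dependence on $N$ is usually left implicit, and $N$ is taken large enough. The norm $\|\cdot\|$ is Euclidean or spectral, $\Ncal(0,v)$ is the real centred normal law of variance $v$, and $\sinc x=\sin(x)/x$. For random quantities, $o(\cdot)$ and $\Ocal(\cdot)$ hold a.s., while $o_\Pbb(\cdot)$ and $\Ocal_\Pbb(\cdot)$ hold in probability.

\section{Asymptotic behaviour of the weighted sample projectors}
\label{sec:projectors}

This section only requires the following separation condition, in which repeated limits are allowed.

\begin{assum}\label{as:sep}
For $k=1,\ldots,K$, $\lambda_{k,N}\to\lambda_k$ with $\sigma^2\sqrt c<\lambda_k<\infty$.
\end{assum}

A \emph{weight} is a function $f$ which is holomorphic on $\{\Re w>\sigma^2\sqrt c\}$ and positive at the real points of this half-plane. With $\bLam=\diag(\lambda_1,\ldots,\lambda_K)$, define
\[
\hat\bP_f=\sum_{k=1}^K\frac{f(\hat w_k)}{g(\hat w_k)}\,\hat\bu_k\hat\bu_k^*,\qquad
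\bT_f=\bU^*\hat\bP_f\bU,\qquad
\bP_f=\bU f(\bLam)\bU^*.
\]
By convention, $\hat\bP_f=\mathbf 0$ unless $\hat\lambda_K>\max(x^+,\hat\lambda_{K+1})$. When this inequality holds, G-MUSIC and MUSIC maximize $\ba(\theta)^*\hat\bP_f\ba(\theta)$ with $f=1$ and $f=g$ respectively.

\subsection{The signal component}

To describe the fluctuations of $\bT_1$, we use the condition
\begin{equation}
\sqrt N(c_N-c)\to0, \label{eq:rate}
\end{equation}
which \cite{vml} also imposes for its CLTs, and the constants
\[
\vartheta_{k,\ell}=\frac{\sigma^4c\,(\lambda_k+\sigma^2)(\lambda_\ell+\sigma^2)(\lambda_k\lambda_\ell+\sigma^4c)}
{4(\lambda_k^2-\sigma^4c)(\lambda_\ell^2-\sigma^4c)(\lambda_k\lambda_\ell-\sigma^4c)}.
\]

\begin{theorem}\label{th:signal}
Let Assumption~\ref{as:sep} hold and let $f$ be a weight. Almost surely, $\hat\lambda_K>\max(x^+,\hat\lambda_{K+1})$ for large $N$, $\|\hat\bP_f\|=\Ocal(1)$, and
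\begin{equation}
\bT_f\to f(\bLam). \label{eq:first}
\end{equation}
If \eqref{eq:rate} also holds, then for each Hermitian $K\times K$ matrix $\bC$,
\begin{equation}
\sqrt N\tr\big(\bC(\bT_1-\bI)\big)\tod\Ncal\Big(0,\,4\sum_{k,\ell=1}^K\vartheta_{k,\ell}|\bC_{k,\ell}|^2\Big). \label{eq:second}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:signal}. Statement \eqref{eq:second} will be needed only for closely spaced sources.

\subsection{The noise component}

\begin{lemma}\label{lem:iso}
Let $\bx$ be a deterministic vector of the signal subspace, and let $\bv=\bPi\hat\bP_f\bx$. Then $(\bT_f,\bv)$ has the law of $(\bT_f,\|\bv\|\bxi)$, where $\bxi$ is uniform on the unit sphere of the noise subspace and independent of $\bSig$.
\end{lemma}

\begin{proof}
Let $\bO$ be unitary with $\bO\bU=\bU$. Then $\bO\bSig=\bB+\bO\bW$ has the law of $\bSig$. Replacing $\bSig$ by $\bO\bSig$ turns $\hat\bP_f$ into $\bO\hat\bP_f\bO^*$, and hence $(\bT_f,\bv)$ into $(\bT_f,\bO\bv)$. Now take $\bO$ Haar distributed on the noise subspace and independent of $\bSig$.
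\end{proof}

A uniform direction is nearly orthogonal to all steering vectors at once. This gives the next result, proved in Appendix~\ref{app:uniform}.

\begin{theorem}\label{th:uniform}
Under Assumption~\ref{as:sep}, for every weight $f$,
\[
\sup_\theta\big|\ba(\theta)^*(\hat\bP_f-\bP_f)\ba(\theta)\big|\toas0.
\]
\end{theorem}

\section{Consistency of the DoA estimates}
\label{sec:consistency}

We consider the two scenarios of \cite{vml}. Each implies Assumption~\ref{as:sep}. This fact and the two theorems below, which contain \cite[Th.~5 and 6]{vml}, are proved in Appendix~\ref{app:consistency}.

\subsection{Widely spaced DoA}

\begin{assum}\label{as:wide}
The DoA are distinct and do not depend on $N$. The eigenvalues of $N^{-1}\bS\bS^*$ tend to $\lambda_1\geq\ldots\geq\lambda_K>\sigma^2\sqrt c$.
\end{assum}

The sources may be correlated. The search intervals $\Ical_1,\ldots,\Ical_K\subset[-\pi,\pi]$ are fixed, compact and disjoint, and $\theta_k$ is interior to $\Ical_k$.

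\begin{theorem}\label{th:wide}
Under Assumption~\ref{as:wide}, $N(\hat\theta_k-\theta_k)\to0$ and $N(\hat\theta_k^{(t)}-\theta_k)\to0$ a.s., for $k=1,\ldots,K$.
\end{theorem}

\subsection{Closely spaced DoA}

Let $s(\beta)=\sinc(c\beta/2)$. The DoA may now depend on $N$.

\begin{assum}\label{as:close}
$K=2$, $N^{-1}\bS\bS^*\to\bI$, and $\theta_2=\theta_1+\alpha/N$ for a fixed $\alpha>0$ with $|s(\alpha)|<1-\sigma^2\sqrt c$.
\end{assum}

Here $\Ical_k$ is the closed interval with centre $\theta_k$ and length $(\alpha-\epsilon)/N$, for a fixed $\epsilon\in(0,\alpha)$. The limiting shape of the cost functions is described by
\begin{equation}
\kappa_f(\beta)=\sum_{\pm}f\big(1\pm s(\alpha)\big)\,\frac{\big(s(\beta)\pm s(\beta-\alpha)\big)^2}{2\big(1\pm s(\alpha)\big)}. \label{eq:kappa}
\end{equation}

\begin{theorem}\label{th:close}
Under Assumption~\ref{as:close}, $N(\hat\theta_k-\theta_k)\to0$ a.s.\ for $k=1,2$. If $s(\alpha)s'(\alpha)\neq0$, then
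\[
\liminf_{N\to\infty}N\big|\hat\theta_k^{(t)}-\theta_k\big|>0\quad\text{a.s.},\qquad k=1,2.
\]
The condition $s(\alpha)s'(\alpha)\neq0$ holds whenever $0$ and $\alpha$ are not local maxima of $\kappa_g$.
\end{theorem}

\begin{remark}
The function $\kappa^{(t)}$ printed in \cite[Th.~6]{vml} is $\kappa_g$ with $|s(\alpha)|$ in place of $s(\alpha)$. We prove the last assertion of Theorem~\ref{th:close} for both functions.
\end{remark}

\section{Asymptotic Gaussianity of the DoA estimates}
\label{sec:clt}

Fix $k$, and set
\[
\ba=\ba(\theta_k),\quad \bd=\frac{\ba'(\theta_k)}{N},\quad p_\ell=|\bu_\ell^*\ba|^2,\quad
\bC_N=\bU^*(\bd\ba^*+\ba\bd^*)\bU,\quad
\nu_\ell=\frac{\sigma^2(\lambda_\ell+\sigma^2)}{\lambda_\ell^2-\sigma^4c}.
\]
Note that $p_1+\ldots+p_K=1$. Define
\[
\gamma_N=\sum_{i,j=1}^K\vartheta_{i,j}|(\bC_N)_{i,j}|^2+\frac{\|\bPi\bd\|^2}{2}\sum_{\ell=1}^Kp_\ell\nu_\ell,
\qquad
\gamma_N^{(t)}=\frac{\|\bPi\bd\|^2}{2}\sum_{\ell=1}^Kp_\ell\,g(\lambda_\ell)^2\nu_\ell .
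\]
The first quantity is the $\gamma_N$ of \cite[Th.~7]{vml}, after summing over the noise eigenvectors and using $\bPi\ba=\mathbf 0$.

\begin{theorem}\label{th:cltG}
Under Assumption~\ref{as:wide}, or under Assumption~\ref{as:close} and \eqref{eq:rate},
\[
N^{3/2}\,\frac{\|\bPi\bd\|^2}{\sqrt{\gamma_N}}\,\big(\hat\theta_k-\theta_k\big)\tod\Ncal(0,1).
\]
\end{theorem}

\begin{theorem}\label{th:cltM}
Let $\eta^{(t)}(\theta)=1-\ba(\theta)^*\bP_g\ba(\theta)$. Under Assumption~\ref{as:wide},
\[
N^{3/2}\,\frac{N^{-2}(\eta^{(t)})''(\theta_k)}{2\sqrt{\gamma_N^{(t)}}}\,\big(\hat\theta_k^{(t)}-\theta_k\big)\tod\Ncal(0,1).
\]
If moreover $N^{-1}\bS\bS^*\to\bLam$, then $N^{3/2}(\hat\theta_k^{(t)}-\theta_k)$ and $N^{3/2}(\hat\theta_k-\theta_k)$ have the same limit law,
\[
\Ncal\Big(0,\ \frac{6}{c^2}\,\frac{\sigma^2(\lambda_k+\sigma^2)}{\lambda_k^2-\sigma^4c}\Big).
\]
\end{theorem}

The two theorems are proved together in Appendix~\ref{app:clt}.

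\begin{remark}
Theorem~\ref{th:cltM} contains \cite[Th.~8]{vml}. The factor $N^{-2}$ is missing from the statement printed there, but is used in the computation that follows it. The curvature hypothesis made there always holds, by \eqref{eq:curv} below. Finally, the $\gamma_N^{(t)}$ of \cite{vml} has an additional term, a fixed quadratic form in $\bC_N$. That term does not affect the limit, because $\bC_N=\Ocal(1/N)$ under Assumption~\ref{as:wide} while $\gamma_N^{(t)}$ stays away from zero.
\end{remark}

\section{Conclusion}

The comparison of MUSIC and G-MUSIC for large arrays follows from the norm bound \eqref{eq:norm}, linear algebra, and limit theorems for sums of independent variables. The proof covers every $c>0$ and repeated signal eigenvalues. It needs no rate for $c_N\to c$ when the DoA are fixed, and it gives an explicit condition under which MUSIC fails. Like the DoA theorems of \cite{vml}, it is restricted to white Gaussian noise and a fixed number of sources. It bypasses the CLTs for arbitrary bilinear forms in \cite{companion}, which also allow $K$ to grow, and does not reprove them.

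\appendices

\section{Proof of Theorem~\ref{th:signal}}
\label{app:signal}

Dividing $\bSig$ by $\sigma$, we may assume $\sigma=1$. Fix a closed disc $\Dbb\subset\{\Re w>\sqrt c\}$, centred on the real axis, with $\lambda_1,\ldots,\lambda_K$ in its interior. Put $q=\sqrt c/w$, and choose $\tau\in(0,1)$ with $|q|\leq\tau^2$ on $\Dbb$. Since $\Im\phi(w)=(1-|q|^2)\Im w$, the function $\phi$ is real only at the real points of $\Dbb$, where it exceeds $x^+$. Hence $\phi(\Dbb)$ is at positive distance from $[0,x^+]$. All estimates below are uniform in $w\in\partial\Dbb$.

\subsection{Block bidiagonal form}

Let $J=\lfloor\sqrt N\rfloor$ and
\[
\bH=\begin{bmatrix}\mathbf 0&\bSig\\ \bSig^*&\mathbf 0\end{bmatrix},\qquad
\bE_0=\begin{bmatrix}\bU\\ \mathbf 0\end{bmatrix}.
\]
In an orthonormal basis of $\mathbb C^M$ that starts with $\bU$, the matrix $\bSig$ consists of $K$ rows $\bX=\bU^*\bSig$ above an independent pure noise matrix $\bZ$. By the polar decomposition, there is a unitary $\bQ$, depending only on $\bX$, such that $\bX\bQ=[\bR_0,\mathbf 0]$ with $\bR_0=(\bX\bX^*)^{1/2}$. Given $\bX$, the matrix $\bZ\bQ$ has the law of $\bZ$. It is therefore again pure noise, independent of $\bX$.

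Repeat this operation on $(\bZ\bQ)^*$, whose first $K$ rows give $\bR_1$, and continue. Each step replaces an $m\times n$ matrix by a fresh $n\times(m-K)$ noise matrix. It selects $K$ new basis vectors, the first $K$ columns of its unitary factor, and does not move those already selected. We obtain $(M+N)\times K$ matrices $\bE_0,\ldots,\bE_{J+1}$ whose columns are jointly orthonormal, with
\begin{equation}
\bH\bE_0=\bE_1\bR_0,\qquad \bH\bE_j=\bE_{j-1}\bR_{j-1}+\bE_{j+1}\bR_j\quad(1\leq j\leq J). \label{eq:band}
\end{equation}
The matrix $\bE_j$ is supported on the first $M$ coordinates for even $j$, and on the last $N$ for odd $j$. The $\bR_j$ are independent and positive semidefinite. For $j\geq1$, $N\bR_j^2$ is a sum of $n_j$ independent matrices $\bx\bx^*$ with $\bx$ standard Gaussian in $\mathbb C^K$, where $n_{2i-1}=M-iK$ and $n_{2i}=N-iK$.

For $j\geq1$, let $r_j=\sqrt c$ if $j$ is odd and $r_j=1$ if $j$ is even, and set
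\[
\bDel_j=\bR_j-r_j\bI=(\bR_j^2-r_j^2\bI)(\bR_j+r_j\bI)^{-1},\qquad
\varepsilon=\tau^J+\sum_{j=1}^J\tau^j\|\bDel_j\|.
\]
Uniformly in $j\leq J$, we have $\Ebb\|\bR_j^2-(n_j/N)\bI\|^4=\Ocal(N^{-2})$ and $|n_j/N-r_j^2|\leq|c_N-c|+K/\sqrt N$. Also $\|(\bR_j+r_j\bI)^{-1}\|\leq1/r_j$. By Minkowski's inequality, $\varepsilon$ is at most a constant times $|c_N-c|$ plus a variable with fourth moment $\Ocal(N^{-2})$. Using the Borel--Cantelli lemma, we get
\begin{equation}
\varepsilon\to0\ \text{ a.s.},\qquad\text{and}\qquad \varepsilon=\Ocal_\Pbb(N^{-1/2})\ \text{ under \eqref{eq:rate}}. \label{eq:eps}
\end{equation}
Likewise, $\bR_0^2=\bU^*(\bB+\bW)(\bB+\bW)^*\bU$ has mean $\diag(\lambda_{k,N})+\bI$, and its entries have fourth central moments $\Ocal(N^{-2})$. Thus $\bR_0^2\to\bLam+\bI$ a.s.

\subsection{A perturbation identity}

Define
\[
\bL(w)=\begin{bmatrix}(w+1)\bI&-\bSig\\ -\bSig^*&(1+c/w)\bI\end{bmatrix}.
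\]
The product of its two diagonal coefficients is $\phi(w)$. The compression $\tilde\bL(w)$ of $\bL(w)$ to the orthogonal complement of $\bE_0$ has the same form, with $\bZ$ in place of $\bSig$. The singular value decomposition of $\bZ$ splits $\tilde\bL$ into scalars $w+1$ or $1+c/w$, and $2\times2$ blocks of determinant $\phi(w)-t^2$ with $0\leq t\leq\|\bZ\|\leq\|\bW\|$. So \eqref{eq:norm} gives $\|\tilde\bL^{-1}\|=\Ocal(1)$.

We compute $\bF(w)=\bE_1^*\tilde\bL(w)^{-1}\bE_1$ by approximating $\tilde\bL^{-1}\bE_1$ with
\[
\bPsi(w)=\sum_{j=1}^J\psi_j\bE_j,\qquad \psi_j=q^{\lfloor j/2\rfloor}.
\]
The sequence $(\psi_j)=(1,q,q,q^2,q^2,\ldots)$ solves the recurrence in which each $\bR_j$ is replaced by $r_j$. Indeed, $(1+c/w)\psi_1-r_1\psi_2=1$, and for $j\geq2$,
\[
r_{j-1}\psi_{j-1}+r_j\psi_{j+1}=
\begin{cases}(w+1)\psi_j,& j\text{ even},\\ (1+c/w)\psi_j,& j\text{ odd}.\end{cases}
\]
By \eqref{eq:band}, the residual $\brho=\bE_1-\tilde\bL\bPsi$ is therefore
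\[
\brho=\sum_{j=1}^{J-1}(\psi_{j+1}\bE_j+\psi_j\bE_{j+1})\bDel_j+\psi_J\bE_{J+1}\bR_J-r_J\psi_{J+1}\bE_J .
\]
It is $\Ocal(\varepsilon)$, since $|\psi_j|\leq\tau^{j-1}$. Apply $\tilde\bL^{-1}\bE_1=\bPsi+\tilde\bL^{-1}\brho$ at $w$ and then at $\bar w$, noting that $\tilde\bL(\bar w)^*=\tilde\bL(w)$. This gives the exact identity
\[
\bF(w)=\bI+\bPsi(\bar w)^*\brho(w)+\brho(\bar w)^*\tilde\bL(w)^{-1}\brho(w).
\]
As $\psi_j\psi_{j+1}=q^j$ and $|q|^J\leq\varepsilon^2$, we conclude that
\begin{equation}
\bF(w)=\bI+2\sum_{j=1}^{J-1}q^j\bDel_j+\Ocal(\varepsilon^2). \label{eq:key}
\end{equation}
In particular, $\bF=\bI+\Ocal(\varepsilon)$.

\subsection{Almost sure limit}

The Schur complement of $\tilde\bL$ in $\bL$ is $(w+1)\bI-\bR_0\bF\bR_0$, which tends a.s.\ to $w\bI-\bLam$. So $\bL$ is invertible on $\partial\Dbb$ for large $N$. Computing $\bE_0^*\bL^{-1}\bE_0$ from the two block decompositions of $\bL$ gives
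\[
(1+c/w)\,\bU^*\big(\phi(w)\bI-\bSig\bSig^*\big)^{-1}\bU=\big((w+1)\bI-\bR_0\bF(w)\bR_0\big)^{-1}.
\]
Multiply by $f(w)$ and integrate. Since $(1+c/w)/\phi'(w)=1/g(w)$, the residue theorem yields
\begin{equation}
\sum_{k:\,\hat\lambda_k\in\phi(\Dbb)}\frac{f(\hat w_k)}{g(\hat w_k)}\,\bU^*\hat\bu_k\hat\bu_k^*\bU
=\frac1{2\pi\irm}\oint_{\partial\Dbb}f(w)\big((w+1)\bI-\bR_0\bF(w)\bR_0\big)^{-1}\drm w. \label{eq:contour}
\end{equation}
The right side tends a.s.\ to $f(\bLam)$, which has rank $K$. Hence the sum eventually has at least $K$ terms. By Cauchy interlacing, $\hat\lambda_{K+1}\leq\|\bZ\|^2$, so \eqref{eq:norm} eventually excludes all $k>K$. The indices in the sum are thus exactly $1,\ldots,K$. It follows that $\hat\lambda_K>\max(x^+,\hat\lambda_{K+1})$, that $\|\hat\bP_f\|\leq\max_\Dbb|f/g|$, and that the left side of \eqref{eq:contour} is $\bT_f$. This proves \eqref{eq:first}.

\subsection{Fluctuations}

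Assume \eqref{eq:rate} and take $f=1$. With $\bG(w)=((w+1)\bI-\bR_0^2)^{-1}$, the integrand in \eqref{eq:contour} is
\[
\bG+\bG\bR_0(\bF-\bI)\bR_0\bG+\Ocal(\varepsilon^2).
\]
For large $N$ all poles of $\bG$ are inside $\Dbb$, so the first term contributes exactly $\bI$. In the second, replacing $\bG\bR_0=\bR_0\bG$ by its limit $(w\bI-\bLam)^{-1}(\bLam+\bI)^{1/2}$ costs $o(\varepsilon)$. By \eqref{eq:eps} and \eqref{eq:key},
\begin{equation}
\sqrt N(\bT_1-\bI)_{k,\ell}=\sum_{j=1}^{J-1}b_j(\lambda_k,\lambda_\ell)\,\big(2\sqrt N\bDel_j\big)_{k,\ell}+o_\Pbb(1), \label{eq:linear}
\end{equation}
where
\[
b_j(x,y)=\frac{\sqrt{(x+1)(y+1)}}{2\pi\irm}\oint_{\partial\Dbb}\frac{q^j\,\drm w}{(w-x)(w-y)}
=\sqrt{(x+1)(y+1)}\;c^{j/2}\,\frac{x^{-j}-y^{-j}}{x-y}.
\]
The case $x=y$ is understood by continuity, and $b_j=\Ocal(\tau^{2j})$.

For a standard complex Gaussian $\bx$ and a Hermitian $\bC$, the variance of $\bx^*\bC\bx$ is $\sum_{k,\ell}|\bC_{k,\ell}|^2$. For fixed $j$, we have $\sqrt N(n_j/N-r_j^2)\to0$ and $\bR_j\to r_j\bI$. The ordinary CLT then gives $\tr(2\sqrt N\bC\bDel_j)\to\Ncal(0,\sum_{k,\ell}|\bC_{k,\ell}|^2)$ in distribution. The terms of \eqref{eq:linear} are independent, and those with $j>m$ have total $L^1$ norm $\Ocal(\tau^{2m})$, uniformly in $N$. Letting $N\to\infty$ and then $m\to\infty$, we see that $\sqrt N\tr(\bC(\bT_1-\bI))$ has a centred normal limit with variance $\sum_{k,\ell}|\bC_{k,\ell}|^2\sum_jb_j(\lambda_k,\lambda_\ell)^2$. Finally, summing geometric series,
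\begin{align*}
\sum_{j\geq1}b_j(x,y)^2
&=\frac{(x+1)(y+1)}{(x-y)^2}\Big(\frac c{x^2-c}+\frac c{y^2-c}-\frac{2c}{xy-c}\Big)\\
&=\frac{c\,(x+1)(y+1)(xy+c)}{(x^2-c)(y^2-c)(xy-c)}.
\end{align*}
At $(x,y)=(\lambda_k,\lambda_\ell)$ this is $4\vartheta_{k,\ell}$, which proves \eqref{eq:second}.

\section{Proof of Theorem~\ref{th:uniform}}
\label{app:uniform}

Let $\bv$ be a column of $\bPi\hat\bP_f\bU$. The squared modulus of a coordinate of a uniform unit vector in $\mathbb C^{M-K}$ has the law $\mathrm{Beta}(1,M-K-1)$. So Lemma~\ref{lem:iso} gives, for each $\theta$ and each $t\in(0,1)$,
\[
\Pbb\big(|\ba(\theta)^*\bv|>t\|\bv\|\big)\leq(1-t^2)^{M-K-1}.
\]
Take a union bound over $M^2$ equally spaced points of $[-\pi,\pi]$, and apply the Borel--Cantelli lemma. Since $\ba(\cdot)$ is $M$-Lipschitz and $\|\bv\|=\Ocal(1)$, we get $\sup_\theta|\ba(\theta)^*\bv|\to0$ a.s. Therefore, uniformly in $\theta$,
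\[
\bU^*\hat\bP_f\ba(\theta)=\bT_f\bU^*\ba(\theta)+o(1).
\]
Write $\hat\bP_f=\bPhi\bPhi^*$ with $\bPhi$ of size $M\times K$. By \eqref{eq:first}, $\bU^*\bPhi$ is invertible for large $N$, whence $\hat\bP_f=\hat\bP_f\bU\bT_f^{-1}\bU^*\hat\bP_f$. Thus $\ba(\theta)^*\hat\bP_f\ba(\theta)=\ba(\theta)^*\bU\bT_f\bU^*\ba(\theta)+o(1)$ uniformly, and \eqref{eq:first} completes the proof.

\section{Proof of Theorems~\ref{th:wide} and~\ref{th:close}}
\label{app:consistency}

From now on, we multiply $\ba(\theta)$ by $\erm^{-\irm(M-1)\theta/2}$ and absorb the resulting phases in the rows of $\bS$. This leaves unchanged the assumptions, the cost functions, and the quantities $p_\ell$, $\bC_N$ and $\|\bPi\bd\|$. Inner products of steering vectors become real:
\[
\ba(\theta)^*\ba(\theta+t)=D_M(t):=\frac{\sin(Mt/2)}{M\sin(t/2)}.
\]
We have $D_M(\beta/N)\to s(\beta)$ locally uniformly in $\beta$. On compact subsets of $(-2\pi,2\pi)$, we also have $D_M(t)=\Ocal(1/(N|t|))$.

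\subsection{Widely spaced DoA}

Under Assumption~\ref{as:wide}, $\bA^*\bA\to\bI$, so Assumption~\ref{as:sep} holds. For $\ell\neq k$, $\ba(\theta_\ell)^*\ba(\theta)\to0$ uniformly on $\Ical_k$. Since $\bU\bU^*=\bA(\bA^*\bA)^{-1}\bA^*$, it follows that $\bU\bU^*\ba(\theta)=D_M(\theta-\theta_k)\ba(\theta_k)+o(1)$. Hence, uniformly on $\Ical_k$,
\begin{equation}
\ba(\theta)^*\bP_f\ba(\theta)=m_f\,D_M(\theta-\theta_k)^2+o(1),\qquad
m_f=\sum_{\ell=1}^Kp_\ell f(\lambda_\ell)\geq\min_\ell f(\lambda_\ell)>0. \label{eq:wide}
\end{equation}
By Theorem~\ref{th:uniform}, the same expansion holds for $\hat\bP_f$. Let $\theta_k+t_N$ maximize $\ba(\theta)^*\hat\bP_f\ba(\theta)$ on $\Ical_k$. Comparison with the value at $\theta_k$ gives $D_M(t_N)^2\to1$. So $Nt_N$ is bounded, and each of its limit points $\beta$ satisfies $s(\beta)^2=1$, that is, $\beta=0$. The choices $f=1$ and $f=g$ prove Theorem~\ref{th:wide}.

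\subsection{Closely spaced DoA}

Under Assumption~\ref{as:close}, $\bB\bB^*=\bA\bA^*+o(1)$. The vectors $\ba(\theta_1)\pm\ba(\theta_2)$ are orthogonal eigenvectors of $\bA\bA^*$, with eigenvalues $1\pm D_M(\alpha/N)\to1\pm s(\alpha)$. So Assumption~\ref{as:sep} holds. After normalization they form a basis of the signal subspace, in which $\bP_f$ tends to $\diag\big(f(1+s(\alpha)),f(1-s(\alpha))\big)$. With Theorem~\ref{th:uniform}, we obtain a.s., locally uniformly in $\beta$,
\begin{equation}
\ba(\theta_1+\beta/N)^*\,\hat\bP_f\,\ba(\theta_1+\beta/N)\to\kappa_f(\beta), \label{eq:close}
\end{equation}
and the same holds for $\bP_f$. Put $\beta_1=0$ and $\beta_2=\alpha$. In the variable $\beta$, the interval $\Ical_k$ is fixed, is centred at $\beta_k$, and excludes the other source. By \eqref{eq:close}, each limit point of the rescaled estimate maximizes $\kappa_f$ on this interval.

For $f=1$ we use the projection argument of \cite[Lem.~1]{vml}. The unit vectors $y_\beta(t)=\erm^{\irm c\beta t}$ of $L^2([-\frac12,\frac12])$ have inner products $\langle y_\beta,y_{\beta'}\rangle=s(\beta-\beta')$. So \eqref{eq:kappa} reads
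\begin{equation}
1-\kappa_1(\beta)=\operatorname{dist}\big(y_\beta,\operatorname{span}\{y_0,y_\alpha\}\big)^2. \label{eq:dist}
\end{equation}
Distinct exponentials are linearly independent, so this vanishes only at $0$ and $\alpha$. Hence G-MUSIC is $N$-consistent.

For $f=g$, differentiate \eqref{eq:kappa} and use the symmetry $\kappa_f(\alpha-\beta)=\kappa_f(\beta)$:
\[
\kappa_g'(\alpha)=-\kappa_g'(0)=\big[g(1+s(\alpha))-g(1-s(\alpha))\big]s'(\alpha).
\]
Since $g$ is strictly increasing, this is nonzero when $s(\alpha)s'(\alpha)\neq0$. Then $\beta_k$ is not a maximizer, so it is not a limit point of the rescaled MUSIC estimate.

It remains to show that $0$ and $\alpha$ are local maxima when $s(\alpha)s'(\alpha)=0$. If $s(\alpha)=0$, then $\kappa_g=g(1)\kappa_1$ and \eqref{eq:dist} applies. If $s'(\alpha)=0$, then $x=c\alpha/2$ is a positive critical point of $\sinc$, so $x>\pi$. The equation $\sinc''x+(2/x)\sinc'x+\sinc x=0$ gives
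\[
|\sinc''x|=|\sinc x|<1/\pi<1/3=-\sinc''0 .
\]
At $\beta=0$, both functions $s(\beta)\pm s(\beta-\alpha)$ are thus positive, with zero slope and negative second derivative. Every positive combination of their squares has a local maximum at $0$, and by symmetry at $\alpha$. This completes the proof of Theorem~\ref{th:close}.

\section{Proof of Theorems~\ref{th:cltG} and~\ref{th:cltM}}
\label{app:clt}

Take $f\in\{1,g\}$ under Assumption~\ref{as:wide}, and $f=1$ under Assumption~\ref{as:close}. Write the corresponding estimate as $\theta_k+\hat\beta/N$. We have shown that $\hat\beta\to0$ a.s. Let
\[
\hat\chi(\beta)=\ba(\theta_k+\beta/N)^*\,\hat\bP_f\,\ba(\theta_k+\beta/N),
\]
and define $\chi$ in the same way with $\bP_f$.

\subsection{The curvature}

As $\|\ba^{(j)}(\theta)\|\leq M^j$, the third derivatives of $\hat\chi$ and $\chi$ are uniformly $\Ocal(1)$. If functions $u_N$ with uniformly bounded third derivatives tend to zero near $0$, then $u_N''(0)\to0$, because
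\[
u_N''(0)=t^{-2}\big(u_N(t)-2u_N(0)+u_N(-t)\big)+\Ocal(t).
\]
Theorem~\ref{th:uniform} therefore gives $\hat\chi''(0)=\chi''(0)+o(1)$. For large $N$ the estimate is interior to $\Ical_k$, so $\hat\chi'(\hat\beta)=0$. By Taylor's formula,
\begin{equation}
\big(-\chi''(0)+o(1)\big)\sqrt N\hat\beta=\sqrt N\hat\chi'(0). \label{eq:taylor}
\end{equation}
Here $-\chi''(0)=N^{-2}(\eta^{(t)})''(\theta_k)$ if $f=g$. If $f=1$, then $\chi(\beta)=1-\|\bPi\ba(\theta_k+\beta/N)\|^2$, and so $-\chi''(0)=2\|\bPi\bd\|^2$.

The same remark on second derivatives applies to \eqref{eq:wide} and \eqref{eq:close}. Under Assumption~\ref{as:wide}, since $(s^2)''(0)=-c^2/6$ and $m_1=1$, it gives
\begin{equation}
-\chi''(0)=\frac{c^2}{6}\,m_f+o(1),\qquad \|\bPi\bd\|^2\to\frac{c^2}{12}. \label{eq:curv}
\end{equation}
Under Assumption~\ref{as:close}, it gives $\|\bPi\bd\|^2\to-\kappa_1''(\beta_k)/2$. By \eqref{eq:dist}, this limit is the squared distance from $t\mapsto\irm ct\,\erm^{\irm c\beta_kt}$ to $\operatorname{span}\{y_0,y_\alpha\}$, which is positive. In all cases, $-\chi''(0)$, $\gamma_N$ and $\gamma_N^{(t)}$ are bounded and bounded away from zero.

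\subsection{The slope}

Let $\bv=\bPi\hat\bP_f\ba$. Since $\ba$ lies in the signal subspace,
\[
\hat\chi'(0)=2\Re(\bd^*\hat\bP_f\ba)=\tr(\bC_N\bT_f)+2\Re(\bd^*\bv).
\]
We have $\hat\bP_f^2=\hat\bP_{f^2/g}$ and $1/g(\lambda_\ell)-1=c\nu_\ell$. So Pythagoras' theorem and \eqref{eq:first} give
\[
\|\bv\|^2=\ba^*\bU\big(\bT_{f^2/g}-\bT_f^2\big)\bU^*\ba=c\,\omega_f+o(1),\qquad
\omega_f=\sum_{\ell=1}^Kp_\ell f(\lambda_\ell)^2\nu_\ell .
\]
Apply Lemma~\ref{lem:iso} with $\bxi=\bz/\|\bz\|$, where $\bz$ is a standard complex Gaussian vector of the noise subspace, independent of $\bSig$. Then $\|\bz\|^2/N\to c$, and $\zeta=\sqrt2\,\Re(\bd^*\bz)/\|\bPi\bd\|$ is $\Ncal(0,1)$ and independent of $\bT_f$. Thus $\sqrt N\hat\chi'(0)$ has the law of
\begin{equation}
\sqrt N\tr(\bC_N\bT_f)+\|\bPi\bd\|\sqrt{2\omega_f}\;\zeta+o_\Pbb(1). \label{eq:slope}
\end{equation}

\emph{Closely spaced DoA.} Here $f=1$. Since $\ba^*\bd=D_M'(0)/N=0$, we have $\tr\bC_N=0$, and $\bT_1$ may be replaced by $\bT_1-\bI$ in \eqref{eq:slope}. Every subsequence has a further subsequence along which the bounded quantities $\bC_N$ and $\omega_1$ converge. Along it, \eqref{eq:second} and independence show that \eqref{eq:slope} has a centred normal limit with variance $\lim4\gamma_N$. Hence $\sqrt N\hat\chi'(0)/(2\sqrt{\gamma_N})\to\Ncal(0,1)$ in distribution along the whole sequence, and \eqref{eq:taylor} gives Theorem~\ref{th:cltG} in this case.

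\emph{Widely spaced DoA.} Now $\ba(\theta_\ell)^*\bd=D_M'(\theta_k-\theta_\ell)/N$, which is zero for $\ell=k$ and $\Ocal(1/N)$ otherwise. So $\bC_N=\Ocal(1/N)$, and the first term of \eqref{eq:slope} tends to zero. The variance $2\|\bPi\bd\|^2\omega_f$ of the second term is $4\gamma_N+o(1)$ for $f=1$, and $4\gamma_N^{(t)}$ for $f=g$. With \eqref{eq:taylor}, this proves both CLTs. By \eqref{eq:curv}, they can be written together as
\[
\Big(\frac{6\,\omega_f}{c^2m_f^2}\Big)^{-1/2}\sqrt N\hat\beta\tod\Ncal(0,1).
\]
Finally, if $N^{-1}\bS\bS^*\to\bLam$, then $\bB\bB^*\ba-\lambda_k\ba\to\mathbf 0$, that is, $\sum_\ell p_\ell(\lambda_\ell-\lambda_k)^2\to0$. So $m_f\to f(\lambda_k)$ and $\omega_f\to f(\lambda_k)^2\nu_k$. The weight cancels, and the limiting variance is $6\nu_k/c^2$ for both methods.

\end{document}
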